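# Sharp error tolerances for the inexact scalarized proximal algorithm with quasi-distance in convex multi-objective minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Papa Quiroz, Rocha, Oliveira and Gregório studied an inexact proximal algorithm with quasi-distances for convex multi-objective problems in $\mathbb R^n$. Assuming a bounded initial sublevel set and tolerances $\varepsilon_k\to0$, they showed that its accumulation points are efficient. We keep their hypotheses on the quasi-distance, the parameters and the weights, and ask which tolerances make the whole sequence converge. If $\sum_k\sqrt{\varepsilon_k/k}<\infty$ and the sublevel sets at the iterates have a common point, every infinite run has finite length and converges to an efficient solution, with rate $o(1/k)$ in each objective. No boundedness or Kurdyka–Łojasiewicz assumption is needed. Among nonincreasing tolerances tending to zero, this condition is necessary to guarantee finite length, for every admissible quasi-distance and $n\ge2$. For $n\geq3$ it is also necessary to guarantee convergence whenever the quasi-distance comes from a norm that is not induced by an inner product. Thus, for $n\ge3$, inner product norms are the only norms for which summable tolerances suffice.

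**Mathematics Subject Classification** 46C15 · 65K05 · 90C25 · 90C29

## 1 Introduction

The proximal point algorithm of Martinet [13] and Rockafellar [19] minimizes a convex function $f:\mathbb R^n\to\mathbb R$ by the iteration
$$x^{k+1}=\operatorname{argmin}\{f(x)+(\beta_k/2)\|x-x^k\|^2 : x\in\mathbb R^n\},\qquad \beta_k>0 .$$
Its convergence proof rests on Fejér monotonicity: the distance to each minimizer never increases. The argument survives summable errors [8].

Bonnel et al. [7] carried the method over to convex vector optimization. Whole-sequence convergence was later obtained for quasiconvex or pseudoconvex objectives by Bento et al. [3,4], Apolinário et al. [1] and Papa Quiroz et al. [15]. These results use a regularization that comes from an inner product.

Rocha et al. [18] regularized with a quasi-distance, and Papa Quiroz et al. [16] introduced an inexact version, called QDIP, based on $\varepsilon_k$-subgradients. The main result of [16], Theorem 3.1, states that the accumulation points are efficient when $\varepsilon_k\to0$ and the initial sublevel set is bounded. The Fejér argument is not available in this setting; see Richtárik and Qian [17] for its failure for a gradient method in general norms. For scalar problems, convergence with quasi-distances is known under the Kurdyka–Łojasiewicz inequality [5,14], which convex functions need not satisfy [6].

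This paper strengthens the main theorem of [16] and determines the accuracy required for the stronger conclusion. The relevant condition is
$$\sum_{k\ge1}\sqrt{\varepsilon_k/k}<\infty. \tag{1}$$
Under the hypotheses (H1)–(H3) of [16], recalled in Section 3, we prove the following.

- If (1) holds and the sublevel sets at the iterates have a common point, every infinite run has finite length and converges to an efficient solution. The objective values converge at rate $o(1/k)$ (Theorem 3.1).
- For $n\ge2$ and nonincreasing $\varepsilon_k\to0$, finite length is guaranteed only if (1) holds (Theorem 4.1).
- For $n\ge3$ and such tolerances, the exact condition for guaranteed convergence is $\sum\varepsilon_k<\infty$ for inner product norms. It is (1) for all other norms, and for the asymmetric quasi-distance used in the experiments of [16] (Theorem 4.2).

The closest published finite-length results concern self-contracted curves. Manselli and Pucci [12] and Daniilidis et al. [9] treated the Euclidean case, which includes exact proximal sequences, and Stepanov and Teplitskaya [22] treated arbitrary norms. QDIP sequences need not be self-contracted, but we borrow from [9,12] the idea of following the convex hull of the remaining trajectory. Our two basic inequalities are variants of the descent conditions of Attouch et al. [2]. The link between finite length and a decay of order $1/(t\log^2t)$ was observed for exact gradient flows by Siegel and Wojtowytsch [21].

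Section 2 collects definitions and proves a geometric estimate. Section 3 states the algorithm and proves convergence. Section 4 shows that the error condition is sharp, and Section 5 concludes.

## 2 Basic definitions and preliminary results

The symbol $\|\cdot\|$ denotes the Euclidean norm, and $\le$ between vectors is componentwise. For $F:\mathbb R^n\to\mathbb R^m$, a point $x$ is *efficient* if $F(y)\le F(x)$ implies $F(y)=F(x)$. It is *weakly efficient* if no $y$ satisfies $F_i(y)<F_i(x)$ for all $i$. A sequence has *finite length* if $\sum\|x^{k+1}-x^k\|<\infty$.

We write $\partial$ for the limiting subdifferential and $N_C$ for the normal cone of a convex set $C$. For convex $f$, the relation $v\in\partial_\varepsilon f(x)$ means that $f(y)\ge f(x)+\langle v,y-x\rangle-\varepsilon$ for all $y$.

**Definition 2.1** A *quasi-distance* is a map $q:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ that satisfies the triangle inequality and for which $q(x,y)=q(y,x)=0$ exactly when $x=y$.

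We consider quasi-distances for which there are $\alpha,\gamma>0$ with
$$\alpha\|x-y\|\le q(x,y)\le\gamma\|x-y\|\qquad\forall x,y\in\mathbb R^n. \tag{2}$$

**Remark 2.1** **a)** By (2) and the triangle inequality, $q(\cdot,y)$ is $\gamma$-Lipschitz. Hence $\partial(q(\cdot,y))(x)$ is nonempty and its elements have norm at most $\gamma$ [20, Theorem 9.13].

**b)** A *gauge* is a finite sublinear function $h$ with $h(d)>0$ for $d\neq0$. For a gauge, $q(x,y)=h(x-y)$ is a quasi-distance satisfying (2). The experiments of [16] use
$$h(d)=\sum_{i=1}^n\max\{3d_i,-2d_i\}. \tag{3}$$

For a gauge $h$ we write $d\perp\tau$ if $h(d)\le h(d+t\tau)$ for all $t\in\mathbb R$.

**Proposition 2.1** (James [11]) *A norm on a real space of dimension at least three is induced by an inner product if and only if $a\perp\tau$ and $b\perp\tau$ always imply $a+b\perp\tau$.*

The next estimate will replace Fejér monotonicity.

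**Lemma 2.1** *For every $n\ge1$ and $\eta>0$ there is $C(n,\eta)>0$ with the following property. Let $A\subset\mathbb R^n$ be nonempty and convex, and let each of $y_0,\dots,y_T$ lie within distance $H$ of some point of $A$. Put*
$$K_j=\operatorname{conv}(A\cup\{y_j,\dots,y_T\}),\qquad K_{T+1}=A,$$
$$\delta_k=\operatorname{dist}(y_k,K_{k+1}),\qquad L=\sum_{k<T}\|y_{k+1}-y_k\|.$$
*Then $\sum_{k=0}^T\delta_k\le\eta L+C(n,\eta)H$.*

*Proof* Let $S=\{k:\delta_k>0\}$. For $k\in S$, separation gives a unit vector $u_k$ with
$$\langle u_k,y_k-y\rangle\ge\delta_k\qquad\forall y\in K_{k+1}. \tag{4}$$

We use induction on $n$. For $n=1$, let $k_1<\dots<k_r$ be the indices with $u_k=1$, and take $a\in A$ within distance $H$ of $y_{k_1}$. Then $\delta_{k_i}\le y_{k_i}-y_{k_{i+1}}$ for $i<r$, and $\delta_{k_r}\le y_{k_r}-a$. These terms sum to at most $H$. The indices with $u_k=-1$ are treated in the same way, so $C(1,\eta)=2$ works.

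Let $n\ge2$ and fix $\theta\in(0,1)$. Split $S$ into at most $2^n$ classes so that the vectors $u_k$ of each class lie in one closed orthant. Write $\ell(k,j)=\sum_{i=k}^{j-1}\|y_{i+1}-y_i\|$. For $k\in S$, let $k^+$ be the least $j\in\{k+1,\dots,T\}$ for which some $p\in K_j$ satisfies
$$\|y_k-p\|\le\ell(k,j),\qquad\langle u_k,y_k-p\rangle\le\theta\,\ell(k,j). \tag{5}$$
If there is no such $j$, put $k^+=T+1$. Call $k$ *straight* if $\|u_j-u_k\|\le\theta$ for all $j$ in its class with $k<j<k^+$. Otherwise call it *turning*.

*Straight indices.* Let $k$ be straight, and let $k=j_1<\dots<j_r$ be the members of its class in $[k,k^+)$. If $k^+\le T$, take $p$ from (5) with $j=k^+$. Otherwise take $p\in A$ with $\|y_k-p\|\le H$.

Apply (4) at $j_i$ with $y=y_{j_{i+1}}$ for $i<r$, and at $j_r$ with $y=p$. Replacing each $u_{j_i}$ by $u_k$ and telescoping gives
$$\sum_{i=1}^r\delta_{j_i}\le\langle u_k,y_k-p\rangle+\theta\|y_k-p\|+2\theta\,\ell(k,j_r).$$
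This is at most $4\theta\ell(k,k^+)$ if $k^+\le T$, and at most $2H+2\theta\ell(k,T)$ otherwise.

In each class select the first straight index $k$, then the first straight index not smaller than $k^+$, and so on. The selected intervals $[k,k^+)$ are disjoint and cover the straight indices of the class. Only the last one can have $k^+=T+1$. Therefore
$$\sum_{k\text{ straight}}\delta_k\le2^n(4\theta L+2H). \tag{6}$$

*Turning indices.* Let $k$ be turning. Choose $s$ in its class with $k<s<k^+$ and $\|u_s-u_k\|>\theta$. For $k<i\le s$ we have $\ell(k,i)\ge\delta_k>0$, and no point of $K_i$ satisfies (5) with $j=i$. Hence
$$\langle u_k,y_k-y_i\rangle>\theta\ell(k,i),\qquad\operatorname{dist}(y_k,K_i)\ge\theta\ell(k,i). \tag{7}$$
In particular, some unit vector $u$ satisfies $\langle u,y_k-y\rangle\ge\theta\ell(k,s)$ on $K_s$. By (4) at $s$, we also have $\langle u_s,y_k-y\rangle\ge\langle u_s,y_k-y_s\rangle\ge-\ell(k,s)$ on $K_s$. So both $a=u$ and $a=u+\theta u_s$ satisfy $\|a\|\le2$ and $\langle a,y_k-y\rangle\ge0$ on $K_s$.

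For either choice, put $w=u_k+\theta a/4$. Then $\|w\|\le3/2$ and $\langle w,y_k-y\rangle\ge\delta_k$ on $K_s$. For $k<i<s$, (7) gives
$$\langle w,y_k-y_i\rangle\ge\langle u_k,y_k-y_i\rangle-\tfrac\theta2\ell(k,i)\ge\tfrac12\langle u_k,y_k-y_i\rangle .$$
Consequently
$$\langle w,y_k-y\rangle\ge\delta_k/2\qquad\forall y\in K_{k+1}. \tag{8}$$

The two choices of $w$ differ by $\theta^2u_s/4$. Since $\langle u_s,u_k\rangle\ge0$, the component of $u_s$ orthogonal to $u_k$ has norm at least $\theta/\sqrt2$. So for one choice, the component $w^\perp$ of $w$ orthogonal to $u_k$ has norm at least $\rho:=\theta^3/12$. Fix that choice.

Let $V$ be a finite $\rho/4$-net of the ball of radius $2$, consisting of nonzero vectors and depending only on $n$ and $\theta$. Take $v\in V$ within distance $\rho/4$ of $w^\perp/\|w^\perp\|-\rho u_k/3$. Then
$$\langle u_k,v\rangle\le-\rho/3+\rho/4<0,\qquad\langle w,v\rangle\ge\rho-\rho/2-3\rho/8>0 .$$
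Thus some $w'$ on the segment $[u_k,w]$ is orthogonal to $v$. It satisfies (8) and $\|w'\|\le3/2$. If $\pi_v$ is the orthogonal projection onto the hyperplane orthogonal to $v$, it follows that
$$\operatorname{dist}(\pi_vy_k,\pi_vK_{k+1})\ge\delta_k/3.$$

Apply the induction hypothesis to $\pi_vA$ and $\pi_vy_0,\dots,\pi_vy_T$ for each $v\in V$. For any $\eta'>0$ we obtain
$$\sum_{k\text{ turning}}\delta_k\le3|V|\big(\eta'L+C(n-1,\eta')H\big). \tag{9}$$
Take $\theta=\min\{1/2,2^{-n-3}\eta\}$ and $\eta'=\eta/(6|V|)$, and add (6) and (9). $\square$

**Proposition 2.2** *Let $C_0\supset C_1\supset\cdots$ be closed convex subsets of $\mathbb R^n$ with nonempty intersection, and let $y_j\in C_j$. For every $\eta>0$ there is $M$ such that*
$$\sum_{j=0}^T\operatorname{dist}(y_j,C_{j+1})\le\eta\sum_{j<T}\|y_{j+1}-y_j\|+M\qquad\forall T\ge0 .$$

*Proof* Let $A=\bigcap C_j$ and fix $a\in A$. We claim that, for each $\kappa>0$,
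$$M_\kappa:=\sup_j\big[\operatorname{dist}(y_j,A)-\kappa\|y_j-y_0\|\big]<\infty .$$
Otherwise the bracket tends to $+\infty$ along a subsequence. Along it $r_j:=\|y_j-a\|\to\infty$, and we may assume that $(y_j-a)/r_j\to w$. For fixed $i$ and $t\ge0$, convexity gives $a+t(y_j-a)/r_j\in C_i$ for large $j$ in the subsequence. Hence $a+tw\in A$ for all $t\geq0$. But then $\operatorname{dist}(y_j,A)\le\|y_j-a-r_jw\|=o(r_j)$, a contradiction.

Now apply Lemma 2.1 with $\eta/2$ in place of $\eta$, with $\kappa=\eta/(2C(n,\eta/2))$ and with $H=\kappa L+M_\kappa$. Since $K_{j+1}\subset C_{j+1}$, the result follows. $\square$

## 3 The inexact proximal algorithm

Let $F:\mathbb R^n\to\mathbb R^m$ have convex components, and consider
$$\min\nolimits_{\mathbb R^m_+}\{F(x):x\in\mathbb R^n\}. \tag{10}$$
We use the hypotheses of [16]:

**(H1)** $q$ is a quasi-distance satisfying (2);

**(H2)** $0<c_1<\beta_k<c_2$ for all $k$;

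**(H3)** $\{z^k\}\subset\mathbb R^m_+\setminus\{0\}$ is bounded, and its accumulation points lie in $\mathbb R^m_{++}$.

Fix $\bar c>0$ and tolerances $\varepsilon_k\ge0$.

**QDIP**

1. Choose $x^0\in\mathbb R^n$.
2. Given $x^k$, put $\Omega^k=\{x:F(x)\le F(x^k)\}$ and take any $x^{k+1}\in\Omega^k$ with
$$0\in\partial_{\varepsilon_k}\langle F(\cdot),z^k\rangle(x^{k+1})+\beta_kq(x^{k+1},x^k)\,\partial(q(\cdot,x^k))(x^{k+1})+N_{\Omega^k}(x^{k+1}), \tag{11}$$
$$q^2(x^{k+1},x^k)\le\bar c\,\|F(x^{k+1})-F(x^k)\|. \tag{12}$$

A *QDIP sequence* is an infinite sequence obtained in this way. We write
$$\Omega=\bigcap_k\Omega^k,\qquad s_k=\|x^{k+1}-x^k\|,\qquad f=F_1+\dots+F_m .$$

**Remark 3.1** **a)** In [16] the algorithm stops at a weakly efficient point, and the convergence theorem concerns runs that never stop. Those runs are QDIP sequences with $\varepsilon_k\to0$.

**b)** The sets $\Omega^k$ are closed, convex and nested. Hence every accumulation point lies in $\Omega$, and $\Omega\ne\emptyset$ whenever $\Omega^0$ is bounded.

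**Proposition 3.1 (Well-posedness)** *Assume (H1)–(H3) and $\bar c\ge2\sup_k\|z^k\|/c_1$. Then Step 2 can always be performed.*

*Proof* We follow [16, Proposition 3.1], with coercivity in place of boundedness. The function $\langle F(\cdot),z^k\rangle$ has an affine minorant. By (2), $\langle F(\cdot),z^k\rangle+\frac{\beta_k}2q^2(\cdot,x^k)$ is therefore coercive, and it has a minimizer $x^{k+1}$ on $\Omega^k$. Fermat's rule and the sum and chain rules for locally Lipschitz functions [20, 10.1, 10.10, 10.49] give (11), even with tolerance zero. Comparing the values at $x^{k+1}$ and $x^k$ gives (12). $\square$

**Proposition 3.2 (Properties)** *Assume (H1)–(H3), and let $\{x^k\}$ be a QDIP sequence. There are $b>0$ and $k_0$ such that:*

**(a)** *for each $k$, some $\zeta^k\in\partial(q(\cdot,x^k))(x^{k+1})$ satisfies*
$$\langle F(x^{k+1})-F(y),z^k\rangle\le\beta_kq(x^{k+1},x^k)\langle\zeta^k,y-x^{k+1}\rangle+\varepsilon_k\qquad\forall y\in\Omega^k;$$

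**(b)** *$f(x^{k+1})-f(y)\le b\,(s_k\|x^{k+1}-y\|+\varepsilon_k)$ for all $k\ge k_0$ and $y\in\Omega^{k+1}$;*

**(c)** *$s_k^2\le b\,(f(x^k)-f(x^{k+1}))$ for all $k$;*

**(d)** *if $x^k\to x^*$ and $\varepsilon_k\to0$ along one subsequence, then $x^*$ is efficient.*

*Proof* **(a)** By (11), there are $\zeta^k$ and $v\in N_{\Omega^k}(x^{k+1})$ such that $-\beta_kq(x^{k+1},x^k)\zeta^k-v$ is an $\varepsilon_k$-subgradient of $\langle F(\cdot),z^k\rangle$ at $x^{k+1}$. Use the $\varepsilon_k$-subgradient inequality and $\langle v,y-x^{k+1}\rangle\le0$.

**(b)** By (H3), there are $\nu>0$ and $k_0$ with $z_i^k\ge\nu$ for all $i$ and all $k\ge k_0$. For $y\in\Omega^{k+1}$, the vector $F(x^{k+1})-F(y)$ is nonnegative. So the left side in (a) is at least $\nu(f(x^{k+1})-f(y))$. By Remark 2.1, the right side is at most $c_2\gamma^2s_k\|x^{k+1}-y\|+\varepsilon_k$.

**(c)** Since $F(x^k)-F(x^{k+1})\ge0$, (2) and (12) give $\alpha^2s_k^2\le\bar c\,(f(x^k)-f(x^{k+1}))$.

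**(d)** By monotonicity $f(x^k)\to f(x^*)$, so $s_k\to0$ by (c). Let $F(y)\le F(x^*)$. Then $y\in\Omega$, and passing to the limit in (b) along the subsequence gives $f(x^*)\le f(y)$. Hence $F(y)=F(x^*)$. $\square$

We now prove the main result. Condition (1) does not imply $\sum\sqrt{\varepsilon_k}<\infty$, so we do not sum the errors step by step. We use (11) at only one well-chosen index in each dyadic block, and control the other steps by (12).

**Theorem 3.1 (Convergence)** *Let $F$ be convex, assume (H1)–(H3), and let $\{x^k\}$ be a QDIP sequence.*

**(a)** *If $\Omega=\emptyset$, then $\|x^k\|\to\infty$. If $\varepsilon_k\to0$, then every accumulation point is an efficient solution of (10).*

**(b)** *If $\Omega\ne\emptyset$ and (1) holds, then $\{x^k\}$ has finite length and converges to an efficient solution $x^*$ of (10). Moreover,*
$$\sum_{k\ge1}\sqrt{\frac{\|F(x^k)-F(x^*)\|}{k}}<\infty\qquad\text{and}\qquad\|F(x^k)-F(x^*)\|=o(1/k). \tag{13}$$

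*Proof* Part (a) follows from Remark 3.1 b) and Proposition 3.2(d).

For (b), fix $j_0\geq0$ with $2^{j_0}\ge k_0$. For $j\ge j_0$ put $I_j=\{k:2^j\le k<2^{j+1}\}$ and
$$D_j=f(x^{2^j})-f(x^{2^{j+1}}),\qquad\lambda_j=(b\,2^jD_j)^{1/2},\qquad E_j=\sum_{k\in I_j}\sqrt{\varepsilon_k/k}.$$
Proposition 3.2(c) and the Cauchy–Schwarz inequality give
$$\sum_{k\in I_j}s_k\le\lambda_j. \tag{14}$$

In a finite list of nonnegative numbers, fewer than a third of the entries exceed three times the mean. So some $k_j\in I_j$ satisfies both $s_{k_j}\le3\cdot2^{-j}\lambda_j$ and $\sqrt{\varepsilon_{k_j}/k_j}\le3\cdot2^{-j}E_j$. The second inequality implies $\varepsilon_{k_j}\le18\cdot2^{-j}E_j^2$. Put
$$y_j=x^{k_j+1}\in\Omega^{2^j},\qquad d_j=\operatorname{dist}(y_j,\Omega^{2^{j+2}}).$$

Every $y\in\Omega^{2^{j+2}}$ belongs to $\Omega^{k_j+1}$ and satisfies $f(y_j)-f(y)\ge D_{j+1}$. By Proposition 3.2(b), $D_{j+1}\le b(s_{k_j}d_j+\varepsilon_{k_j})$. Multiplying by $b\,2^{j+1}$ gives
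$$\lambda_{j+1}^2\le6b^2\lambda_jd_j+36b^2E_j^2 .$$
Taking square roots and using the arithmetic–geometric mean inequality, we get
$$\lambda_{j+1}\le\tfrac12\lambda_j+3b^2d_j+6bE_j. \tag{15}$$

Let $\Lambda_T=\sum_{j=j_0}^T\lambda_j$. Apply Proposition 2.2 with $\eta=1/(24b^2)$ to the points $y_j$ and the sets $\Omega^{2^j}$, once for even $j$ and once for odd $j$. In both cases the sets have intersection $\Omega\neq\emptyset$. By (14), each of the two polygons has length at most $\Lambda_T$ up to index $T$. Hence
$$\sum_{j=j_0}^Td_j\le\frac{\Lambda_T}{12b^2}+M,$$
with $M$ independent of $T$. Summing (15) now yields
$$\Lambda_T\le\lambda_{j_0}+\tfrac34\Lambda_T+3b^2M+6b\sum_{j\ge j_0}E_j .$$
The last series converges by (1), so $\sum\lambda_j<\infty$. By (14), the sequence has finite length and converges to some $x^*$. Condition (1) implies $\liminf\varepsilon_k=0$, so $x^*$ is efficient by Proposition 3.2(d).

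Finally, $r_k:=f(x^k)-f(x^*)$ is nonincreasing, and $r_k\ge\|F(x^k)-F(x^*)\|$. Since $r_{2^j}=\sum_{i\ge j}D_i$,
$$(b\,2^jr_{2^j})^{1/2}\le\sum_{i\ge j}2^{(j-i)/2}\lambda_i .$$
Thus $\sum_j(2^jr_{2^j})^{1/2}<\infty$. We have $\sum_{k\in I_j}\sqrt{r_k/k}\le(2^jr_{2^j})^{1/2}$, and $kr_k\le2^{j+1}r_{2^j}$ for $k\in I_j$. This proves (13). $\square$

**Remark 3.2** **a)** Part (b) does not require monotone tolerances. It applies, for example, when $\varepsilon_k=O(k^{-p})$ with $p>1$.

**b)** By part (a), the assumption $\Omega\neq\emptyset$ is necessary even for the existence of an accumulation point.

## 4 Sharpness of the error condition

In this section $m$, $\bar c$ and data satisfying (H1)–(H3) are fixed but arbitrary. The tolerances $\varepsilon_k$ are **nonincreasing and tend to zero**. We say that they *guarantee* a property if, for every convex $F$, every QDIP sequence with bounded $\Omega^0$ has that property.

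An invertible linear change of variables preserves (H1) and maps QDIP sequences to QDIP sequences. We may therefore choose coordinates freely.

### 4.1 A test for QDIP sequences

**Lemma 4.1** *For every $C>0$ there is $\kappa\in(0,1]$ with the following property. Let $\varphi:\mathbb R^n\to\mathbb R_+$ be convex and coercive, with $\varphi(0)=0$. Suppose that points $x^k$ and vectors $\zeta^k\in\partial(q(\cdot,x^k))(x^{k+1})$ satisfy, for all $k$,*

**(i)** $0<\varphi(x^k)\le\kappa\varepsilon_k$;

**(ii)** $s_k^2\le C(\varphi(x^k)-\varphi(x^{k+1}))$;

**(iii)** $s_k|\langle\zeta^k,y\rangle|\le C\big(\kappa\varepsilon_k+\sqrt{\kappa\varepsilon_k\varphi(y)}\big)$ *for all $y\in\mathbb R^n$.*

*Then $\{x^k\}$ is a QDIP sequence for $F=(M\varphi,\dots,M\varphi)$, where $M=C\gamma^2/\bar c$. The set $\Omega^0$ is bounded, and no iterate is weakly efficient.*

*Proof* The last sentence follows from coercivity and (i). Condition (ii) gives $x^{k+1}\in\Omega^k$ and (12).

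We have $\langle F(\cdot),z^k\rangle=M_k\varphi$ with $M_k=M\sum_iz_i^k$. By (H3), these numbers lie in a compact subinterval of $(0,\infty)$. Put $v=-\beta_kq(x^{k+1},x^k)\zeta^k$ and $D=c_2\gamma C$. By (iii) and Young's inequality,
$$|\langle v,y\rangle|\le M_k\varphi(y)+\Big(D+\frac{D^2}{4M_k}\Big)\kappa\varepsilon_k\qquad\forall y .$$
Use this at $y$ and at $x^{k+1}$, together with $\varphi(x^{k+1})\le\kappa\varepsilon_k$. This gives
$$M_k\varphi(x^{k+1})+\langle v,y-x^{k+1}\rangle-M_k\varphi(y)\le\Big(2M_k+2D+\frac{D^2}{2M_k}\Big)\kappa\varepsilon_k .$$
Choose $\kappa$ so small that the coefficient of $\varepsilon_k$ is at most $1$ for all $k$. Then $v\in\partial_{\varepsilon_k}(M_k\varphi)(x^{k+1})$, and (11) holds with the zero normal vector. $\square$

In particular, the examples below never trigger the stopping rule of [16].

### 4.2 Finite length

We identify $\mathbb R^2$ with $\mathbb C$ and let $\omega$ be a primitive cube root of unity. The following spiral is in the spirit of the planar constructions with prescribed convex level sets in [6,10].

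**Lemma 4.2** *Suppose that (1) fails, and let $\kappa>0$. There are an infinite set $J\subset\mathbb N$ and a bounded family $L_j>0$, $j\in J$, with $\sum L_j=\infty$, such that the following holds. For any signs $\chi_j\in\{-1,1\}$, there are a convex function $g:\mathbb C\to\mathbb R$ and points $\xi^k\in\mathbb C$ with*
$$\frac{|\xi|^2}{16}\le g(\xi)\le2|\xi|^2,\qquad0<g(\xi^k)\le\kappa\varepsilon_k,\qquad|\xi^{k+1}-\xi^k|^2\le32\big(g(\xi^k)-g(\xi^{k+1})\big). \tag{16}$$
*The sequence $\{\xi^k\}$ consists of consecutive finite blocks indexed by $J$. Inside block $j$, each increment is a positive multiple of $\chi_j$, $\chi_j\omega$ or $\chi_j\omega^2$, and these increments have total length $L_j$. The increments between blocks have summable lengths.*

*Proof* *Sizes of the blocks.* All $\varepsilon_k$ are positive, since (1) fails. Let $A_j$ be the number of indices $k$ with $\varepsilon_k\ge64^{-j}\varepsilon_0$. For $j\ge1$ put $B_j=A_j-A_{j-1}$. Then
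$$\sum_{A_{j-1}\le k<A_j}\sqrt{\varepsilon_k/k}\le2\cdot8^{1-j}\sqrt{\varepsilon_0B_j},$$
so $\sum8^{-j}\sqrt{B_j}=\infty$. Define
$$p_j=\min\{\lfloor\sqrt{B_j}/2\rfloor,8^j\},\qquad J=\{j\ge1:p_j\ge1\},$$
and put $\rho_j=8^{-j}\sqrt{\kappa\varepsilon_0/2}$ for all $j\in\mathbb Z$. The numbers $\rho_jp_j$ are bounded and have infinite sum. Also, $p_j^2+1\le B_j$ for $j\in J$.

*The points.* For $j\in J$ put
$$\mu_j=2^{-1/p_j},\qquad u_j=\chi_j\frac{|\mu_j\omega-1|}{\mu_j\omega-1},\qquad v_{j,l}=2\rho_ju_j(\mu_j\omega)^l\quad(0\le l\le p_j).$$
The edges of this polygon are
$$v_{j,l+1}-v_{j,l}=2\rho_j\mu_j^l\,|\mu_j\omega-1|\,\chi_j\omega^l,$$
and their lengths lie in $[\rho_j,4\rho_j]$. Its total length $L_j$ therefore lies in $[\rho_jp_j,4\rho_jp_j]$, and it does not depend on the signs.

Divide every edge into $p_j$ equal steps. The resulting $p_j^2+1$ points form block $j$. Concatenate the blocks in increasing order of $j$. The increment leaving block $j$ has length at most $\rho_j+2\rho_j/8=5\rho_j/4$, and these lengths are summable.

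*The function.* For $j\in J$, let $G_j$ be the gauge whose unit ball is the triangle with vertices $u_j,u_j\omega,u_j\omega^2$. For $j\in\mathbb Z\setminus J$, let $G_j=|\cdot|$. In all cases $|\xi|\le G_j(\xi)\le2|\xi|$. Define the convex functions
$$g_j=\rho_j\,(G_j-\rho_j/2),\qquad g=\sup_{j\in\mathbb Z}g_j .$$
Then $g(0)=0$ and $g(\xi)\le\sup_{\rho>0}\rho(2|\xi|-\rho/2)=2|\xi|^2$. For $\xi\ne0$, choosing $j$ with $|\xi|/8<\rho_j\le|\xi|$ gives $g(\xi)\ge|\xi|^2/16$.

The gauge $G_j$ is affine on each edge of block $j$, and $G_j(v_{j,l})=2\rho_j\mu_j^l$. Hence $\rho_j\le G_j\le2\rho_j$ on this block, so $\rho_j^2/2\le g_j\le3\rho_j^2/2$ there. On the same block $G_i\le4\rho_j$ for every $i$. This gives $g_i\le\rho_j^2/2$ for $i>j$ and $g_i\le0$ for $i<j$. Thus $g=g_j$ on block $j$.

*The estimates.* A point $\xi^k$ of block $j$ has index $k<B_1+\dots+B_j\le A_j$. Therefore $\kappa\varepsilon_k\ge2\rho_j^2\ge g(\xi^k)>0$.

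A step inside block $j$ has length at most $4\rho_j/p_j$. Since $1-\mu_j\ge1/(2p_j)$, it decreases $g$ by at least $\rho_j^2/(2p_j^2)$. The step leaving block $j$ has length at most $5\rho_j/4$ and decreases $g$ by at least $\rho_j^2/2-3\rho_j^2/128\ge\rho_j^2/4$. Both kinds of step satisfy the last inequality in (16). $\square$

**Theorem 4.1 (Threshold for finite length)** *Let $n\ge2$, assume (H1)–(H3), and let $\varepsilon_k$ be nonincreasing with limit zero. The tolerances guarantee finite length if and only if (1) holds.*

*Proof* Sufficiency is Theorem 3.1(b). Suppose that (1) fails. Put
$$C_1=32\gamma^2/\alpha^2\geq32,\qquad C=\max\{C_1,4\gamma\sqrt{C_1}\}. \tag{17}$$
Take $\kappa$ from Lemma 4.1, and apply Lemma 4.2 with any signs. On $\mathbb C\times\mathbb R^{n-2}$, let $\varphi(\xi,w)=g(\xi)+\|w\|^2$ and $x^k=(\xi^k,0)$.

Conditions (i) and (ii) follow from (16), which also gives $s_k^2\le C_1\kappa\varepsilon_k$. Any $\zeta^k\in\partial(q(\cdot,x^k))(x^{k+1})$ satisfies $|\langle\zeta^k,y\rangle|\le\gamma\|y\|\le4\gamma\sqrt{\varphi(y)}$, so (iii) holds too. Hence $\{x^k\}$ is a QDIP sequence with bounded $\Omega^0$. Its length is at least $\sum L_j=\infty$. $\square$

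### 4.3 Convergence

The sequence just constructed still converges. Outside inner product geometry, however, a spiral can force the iterates to drift along its axis. The next lemma supplies the required directions.

**Lemma 4.3** *Let $n\ge3$, and let $h$ be the gauge (3) or a norm not induced by an inner product. There are linearly independent vectors $d^0,d^1,d^2$ such that $d^i\perp\tau$ and $-d^i\perp\tau$ for $i=0,1,2$, where $\tau=d^0+d^1+d^2$.*

*Proof* For (3), take $(1,0,0)$, $(0,-1,1)$ and $(0,0,-1)$, completed by zeros. Then $\tau=(1,-1,0,\dots,0)$. Subadditivity of $s\mapsto\max\{3s,-2s\}$ shows that $d\perp\tau$ whenever $d_1d_2=0$, which covers all six vectors.

Now let $h$ be a norm not induced by an inner product. By Proposition 2.1, there is $\tau\ne0$ such that $S=\{d:d\perp\tau\}$ contains two vectors $a,b$ but not $a+b$. The set $S$ is closed under real scalar multiplication, meets every line parallel to $\tau$, and contains no nonzero multiple of $\tau$. It suffices to find three independent vectors in $S$ whose sum is a nonzero multiple of $\tau$.

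If $a,b,\tau$ are independent, choose $c\in S\cap(-a-b+\mathbb R\tau)$. Since $-a-b\notin S$, the vectors $a,b,c$ have the required properties.

Otherwise, note that neither $a$ nor $b$ lies in $\mathbb R\tau$. So $b=\mu a+t\tau$ with $\mu\ne0$, and $t\ne0$ because $a+b\notin S$. Then $a$ and $a'=b/\mu$ are distinct points of $S$ on one line parallel to $\tau$. Choose $e\in S$ outside the span of $a$ and $\tau$, and choose $c\in S\cap(-a-e+\mathbb R\tau)$. At least one of $a+e+c$ and $a'+e+c$ is a nonzero multiple of $\tau$, and the corresponding triple is independent. $\square$

**Theorem 4.2 (Threshold for convergence)** *Let $n\ge3$ and $q(x,y)=h(x-y)$. Assume (H2) and (H3), and let $\varepsilon_k$ be nonincreasing with limit zero.*

**(a)** *If $h$ is a norm not induced by an inner product, or the gauge (3), the tolerances guarantee convergence if and only if $\sum\sqrt{\varepsilon_k/k}<\infty$.*

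**(b)** *If $h$ is an inner product norm, they guarantee convergence if and only if $\sum\varepsilon_k<\infty$.*

*Proof* **(a)** Sufficiency is Theorem 3.1(b). Suppose that (1) fails. Choose coordinates $x=(\xi,t,w)\in\mathbb C\times\mathbb R\times\mathbb R^{n-3}$ in which the vectors of Lemma 4.3 are $d^i=(\omega^i,1,0)$. Then $\tau=(0,3,0)$. Take $\alpha,\gamma$ in these coordinates, $C$ from (17), and $\kappa$ from Lemma 4.1.

Apply Lemma 4.2, choosing the signs so that the partial sums of $\sum\chi_jL_j$ are bounded and do not converge. To do this, use $+1$ until the sum exceeds $1$, then $-1$ until it is negative, and repeat.

We lift $\xi^k$ to $x^k=(\xi^k,t^k,0)$, starting from $t^0=0$. Inside block $j$, put
$$t^{k+1}=t^k+\chi_j|\xi^{k+1}-\xi^k|.$$
Then $x^{k+1}-x^k$ is a positive multiple of some $\chi_jd^i$. Between blocks, choose $t^{k+1}$ to minimize $h(x^{k+1}-x^k)$. In both cases $x^{k+1}-x^k\perp\tau$, and therefore
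$$\alpha s_k\le h(x^{k+1}-x^k)\le h(\xi^{k+1}-\xi^k,0,0)\le\gamma|\xi^{k+1}-\xi^k|. \tag{18}$$

By (18), the changes of $t^k$ between blocks are absolutely summable. Inside block $j$, $t^k$ moves monotonically by $\chi_jL_j$. So $\{t^k\}$ is bounded and does not converge. Let $R=\sup|t^k|$ and
$$\varphi(\xi,t,w)=g(\xi)+\|w\|^2+\max\{|t|-R,0\}^2 .$$

Since $\varphi(x^k)=g(\xi^k)$, (16) and (18) give (i), (ii) and $s_k^2\le C_1\kappa\varepsilon_k$. The convex function $r\mapsto h(x^{k+1}-x^k+r\tau)$ is minimal at $r=0$. Hence some $\zeta^k\in\partial h(x^{k+1}-x^k)$ satisfies $\langle\zeta^k,\tau\rangle=0$. For $y=(\xi,t,w)$ it follows that
$$|\langle\zeta^k,y\rangle|\le\gamma(|\xi|^2+\|w\|^2)^{1/2}\le4\gamma\sqrt{\varphi(y)},$$
which gives (iii). By Lemma 4.1, $\{x^k\}$ is a nonconvergent QDIP sequence with bounded $\Omega^0$.

**(b)** We may assume that $h=\|\cdot\|$. Sufficiency is the classical quasi-Fejér argument [8]. For $y\in\Omega$, Proposition 3.2(a) gives $0\le\beta_k\langle x^{k+1}-x^k,y-x^{k+1}\rangle+\varepsilon_k$. Hence
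$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2+2\varepsilon_k/c_1 .$$
If $\sum\varepsilon_k<\infty$, then $\|x^k-y\|$ converges for every $y\in\Omega$. Taking for $y$ an accumulation point proves convergence.

Conversely, let $\sum\varepsilon_k=\infty$. Take $\kappa$ from Lemma 4.1 with $C=2$, and put
$$\sigma_k=\frac\kappa2\min\Big\{\varepsilon_k,\frac1{k+1}\Big\},\qquad\xi^k=\Big(\sum_{j\ge k}\sigma_j^2\Big)^{1/2}.$$
We have $\sum\sigma_k=\infty$. Indeed, a summable nonincreasing sequence is $o(1/k)$, which here would force $\sigma_k=\kappa\varepsilon_k/2$ for all large $k$. Also,
$$\sigma_k^2\le(\xi^k)^2\le\frac{\kappa^2}4\int_0^\infty\min\{\varepsilon_k,1/u\}^2\,du\le\kappa\varepsilon_k .$$

Let $t^0=0$ and $t^{k+1}=t^k\pm\sigma_k$, using $+$ until $t^k\ge1/2$, then $-$ until $t^k\le0$, and so on. Since $\sigma_k\le1/2$, the sequence $\{t^k\}$ stays in $[-1,1]$, and it does not converge. On $\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ put
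$$x^k=(\xi^k,t^k,0),\qquad\varphi(\xi,t,w)=\xi^2+\|w\|^2+\max\{|t|-1,0\}^2 .$$

Then (i) holds. Since $0<\xi^k-\xi^{k+1}\le\sigma_k$, we have $s_k^2\le2\sigma_k^2=2(\varphi(x^k)-\varphi(x^{k+1}))$, which is (ii). Finally, $s_k\zeta^k=x^{k+1}-x^k$, so for $y=(\xi,t,w)$,
$$s_k|\langle\zeta^k,y\rangle|\le\sigma_k(|\xi|+|t|)\le\sigma_k\big(1+2\sqrt{\varphi(y)}\big)\le\kappa\varepsilon_k+2\sqrt{\kappa\varepsilon_k\varphi(y)} .$$
This is (iii), and Lemma 4.1 gives a nonconvergent QDIP sequence with bounded $\Omega^0$. $\square$

**Remark 4.1** Let $n\ge3$ and $\varepsilon_k=1/((k+2)\log^p(k+2))$ with $p\ge0$. For inner product norms, convergence is guaranteed exactly when $p>1$. For every other norm, and for (3), it is guaranteed exactly when $p>2$. In particular, the hypotheses of [16, Theorem 3.1] do not imply convergence, even with summable tolerances.

## 5 Conclusions

For convex objectives under (H1)–(H3), the condition $\sum\sqrt{\varepsilon_k/k}<\infty$ upgrades the accumulation-point theorem of [16] to finite-length convergence to one efficient solution. Boundedness of the initial sublevel set is replaced by the necessary condition $\Omega\ne\emptyset$. For nonincreasing tolerances tending to zero, the error condition is sharp for finite length when $n\ge2$. When $n\ge3$, it is also sharp for convergence for the gauge (3) and for every norm not induced by an inner product.

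We have not determined the exact convergence threshold for each planar norm or for each asymmetric gauge, and we have not treated the quasiconvex algorithm of [16]. These are natural subjects for further work.
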